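# When Does Low Rank Save Projections? Regular and Jittered View Orders in Dynamic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-sequential tomography, each frame of a changing object is seen in one projection. Low-rank methods such as RED-PSM fit $K$ unknown spatial and temporal functions, the latter taken from a fixed space of dimension $d$. We ask how many projections $P$ make this bilinear problem well conditioned at spatial resolution $N$, and show that the answer depends on the order of the views.

Consider 2D parallel-beam data, a Fourier or DCT temporal space, and an object of rank $2\le K\le N$ with a static background, white Gaussian spatial functions, and temporal functions of bounded coherence. With high probability, the bit-reversed order and every constant-increment order, including the golden angle, need on the order of $dN$ projections. This is the count without any rank constraint. A randomized order needs only $O((d+KN)\log^2P)$, and no order can work with fewer than $(d+KN)/2$.

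The upper bound holds with high probability for every fixed incoherent object. It gives exact recovery by convex optimization, and a noise bound for global minimizers of the RED-PSM objective with suitable weights. With the Fourier basis, angular jitter of size $O((d/P)\log P)$ is enough to obtain the gain, whereas jitter of size $o(d/P)$ is not.

## I. Introduction

A scanner that acquires one view at a time never sees the same state of a moving object twice. Partially separable models (PSMs) [1], [2] compensate by assuming that the frames form a matrix of rank $K$. In RED-PSM, Iskender, Klasky and Bresler [3] combine this assumption with a $d$-dimensional temporal space and regularization by denoising (RED) [4]. They estimate both factors from one projection per frame, acquired in bit-reversed order.

Their analysis concerns convergence to stationary points. It leaves open whether the data determine the object stably, and whether the rank constraint saves any projections. Without that constraint, each of the $d$ temporal coefficients is an image that needs $N$ views, for a total of $dN$. With it, one may hope for about $d+KN$. The difference is large when a few spatial patterns evolve through a long or irregular history.

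### A. Proposed Approach

We identify an ambiguity that arises only when both factors are unknown. Suppose that a smooth function $a(\theta)$ of the angle varies slowly in time when read along the view sequence $\theta_t$. Then two different objects give the same data:

- an image $v$ flickering with waveform $a(\theta_t)$;
- a static image, if one exists, whose projections are those of $v$ multiplied by $a(\theta)$.

If $v$ is already a moving component of the object, adding the second and subtracting the first does not increase the rank. We construct such functions $a$ for the standard view orders, and bound the error in constructing the static image.

We then remove the ambiguity by choosing each angle at random within a prescribed sector. Section VI compares the two kinds of order on the same objects.

### B. Previous Work

*1) Dynamic MRI.* Two-step methods estimate the temporal subspace from navigator measurements shared by all frames [1], and have recovery guarantees [5]. Joint estimation [2] dispenses with navigators. Guarantees for frame-by-frame measurements are available for Gaussian matrices [6], which do not describe radial sampling.

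Radial scans commonly use the golden angle [7]. Chiew, Graedel and Miller [8] observed that its space–frequency point spread function has coherent side lobes, and proposed random angular perturbations to spread them. The idea of jitter is therefore not new. Our contribution is to prove what it gains for low-rank recovery, and how much of it is needed.

*2) Dynamic tomography.* Willis and Bresler [9] designed optimal view orders for bandlimited objects, which form a linear class. The closest analysis of the bilinear problem is [10]. It studies the two linear problems obtained by fixing one factor, and finds numerically that bit reversal is better conditioned than random sampling when the temporal factor is fixed. As that paper notes, these are only necessary conditions. In a related statistical model, two views per realization permit consistent covariance estimation [11].

*3) Low-rank matrix recovery.* Ahmed and Romberg [12] recover $Q$ correlated bandlimited signals from about $K(d+Q)$ scalar samples, up to logarithms. Each sample mixes all channels with random signs. Their later architectures [13] sample the channels in parallel. A time-sequential scanner instead reads one vector-valued channel at each instant.

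Our upper bound uses the golfing scheme of Gross [14], tracks two norms as in Chen [15], and treats noise as in Candès and Plan [16]. The dependence on the sampling pattern has an analogue in the role of expansion in matrix completion [17].

### C. Contributions

**1.** For every object with a static background, we give a lower bound on the condition number under bit-reversed and constant-increment orders (Theorem 1). It is independent of the temporal functions and of the reconstruction algorithm.

**2.** We prove stable recovery of each incoherent object from $O((d+KN)\log^2P)$ jittered projections (Theorem 2). We know of no earlier stable recovery guarantee at this rate with one projection per frame and both factors unknown.

**3.** For Gaussian spatial functions and incoherent temporal functions, these results separate the two kinds of order: $dN$ against $d+KN$, up to logarithms (Corollary 1).

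**4.** For circularly symmetric motion, and for resolved motion confined to a smaller disc, the condition number under regular orders grows faster than any power of $K$ at fixed $P/d$ (Corollaries 2 and 3).

## II. Problem Statement

Images belong to the space $\mathcal X$ of real polynomials of degree less than $N$ on the unit disc, with the $L^2$ norm and $N\ge3$. We expand them in the orthonormal Zernike functions
$$z_{n,l}=r^{|l|}\,p_{n,l}(r^2)\,e^{il\phi},\qquad 0\le n<N,\quad |l|\le n,\quad l\equiv n \pmod 2,$$
where $p_{n,l}$ has degree $(n-|l|)/2$ and $p_{n,l}(1)>0$.

Let $\mathcal R_\theta$ be the Radon transform at angle $\theta$, and let $U_n$ be the Chebyshev polynomial of the second kind. Cormack's formula [18] states that
$$\mathcal R_\theta z_{n,l}(s)=\frac{2}{\sqrt{\pi(n+1)}}\sqrt{1-s^2}\,U_n(s)\,e^{il\theta}.$$
A projection of $v=\sum v_{n,l}z_{n,l}$ is therefore equivalent to the vector $A_\theta v\in\mathbb R^N$ with entries
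$$(A_\theta v)_n=\sqrt{\frac{n+1}{\pi}}\int \mathcal R_\theta v(s)\,U_n(s)\,ds=\sum_l v_{n,l}\,e^{il\theta}.\tag{1}$$
The weights act as density compensation. For every $Q\ge N$,
$$\frac1Q\sum_{j=0}^{Q-1}\|A_{\pi j/Q}v\|^2=\|v\|^2.\tag{2}$$
For a general $L^2$ image, the numbers (1) depend only on its orthogonal projection onto $\mathcal X$, which is then the quantity to be recovered.

An object is a sequence of frames $f=(f_t)_{t=0}^{P-1}$, and its data are $\mathcal Af=(A_{\theta_t}f_t)_t$. Norms of time sequences are root-mean-square norms, so that $\|f\|^2=P^{-1}\sum_t\|f_t\|^2$.

We call a view order **regular** if it is of one of two types.

- *Constant increment:* $\theta_t=\theta_0+t\vartheta$ for some real $\vartheta$. This includes progressive scans and all golden-angle variants.
- *Bit-reversed:* $\theta_t=\pi\,\mathrm{rev}(t\bmod Q)$, where $\mathrm{rev}(\sum_i b_i2^i)=\sum_i b_i2^{-i-1}$. Here $P$ and $Q$ are powers of two with $N\le Q\le P$. Both $Q=P$ and shorter periods are used in [3].

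The letters $c,C$ denote positive absolute constants unless stated otherwise.

## III. Partially Separable Models

All objects vary in time within a fixed space $\mathcal U\subset\mathbb R^P$ of dimension $d$. We write $m=P/d$ for the number of views per temporal degree of freedom. Three choices of $\mathcal U$ are considered.

- *Fourier:* trigonometric polynomials of period $P$ and degree less than $d/2$, with $d$ odd.
- *DCT-II:* the span of $\cos(\pi j(t+\frac12)/P)$ for $0\le j<d$.
- *Binned:* sequences that are constant on each of $d$ consecutive bins of $m$ samples. This describes acquisitions with $m$ spokes per frame.

In each case, the values at time $t$ of an orthonormal basis form a vector $u_t\in\mathbb R^d$ with $P^{-1}\sum_tu_tu_t^T=I$ and $\|u_t\|^2\le2d$. We write $f_t=Xu_t$. The rank, singular values $\sigma_k(f)$ and nuclear norm $\|f\|_*$ of the object are those of $X$.

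An object of rank $K$ has the form
$$f_t=\sum_{k=0}^{K-1}\Lambda_k\psi_k(t),\qquad \Lambda_k\in\mathcal X,\quad\psi_k\in\mathcal U.\tag{3}$$
It **has a background** if $K\ge2$ and we can take $\psi_0\equiv1$. This holds, for example, for a nonstatic object of constant nonzero total mass. Its **motion space** is then
$$\mathcal M=\operatorname{span}\{f_t-f_s\}=\operatorname{span}\{\Lambda_1,\dots,\Lambda_{K-1}\}.$$

## IV. Proposed Method: Jittered Acquisition

### A. View Order

Let $P$, $Q$ and $L\le Q$ be powers of two. Divide the $Q$ angles $\pi j/Q$ into $L$ sectors of $Q/L$ consecutive angles, and fix a permutation $\varpi$ of the sectors. In a **jittered order**, the angles $\theta_t=\pi j_t/Q$ are independent, and $\theta_t$ is uniform in sector $\varpi(t\bmod L)$.

For $L=1$ this is fully random sampling. If $\varpi$ is the identity, the scanner never reverses direction. If $\varpi$ is bit reversal, every angle lies within $\pi/L$ of its bit-reversed value.

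### B. Variational Formulation

Given data $g$, we use the objective
$$H(f')=\|\mathcal Af'-g\|^2+\lambda\bar\rho(f')+2\xi\|f'\|_*,\tag{4}$$
where $\lambda\ge0$ and $\bar\rho$ is any nonnegative regularizer. Up to normalization and the weights in (1), minimizing (4) subject to $\operatorname{rank}f'\le K$ is the RED-PSM problem of [3]. Without the rank constraint and with $\lambda=0$, the problem is convex.

## V. Stability Analysis

We first define the quantities in which the results are stated.

**Definition 1 (Condition number).** The tangent space at (3) is
$$T_f=\Big\{\sum_k(h_k\psi_k+\Lambda_k\alpha_k):h_k\in\mathcal X,\ \alpha_k\in\mathcal U\Big\}.$$
The condition number $\kappa(f)\in[1,\infty]$ is the ratio of the largest to the smallest value of $\|\mathcal Aw\|/\|w\|$ on $T_f\setminus\{0\}$.

Let $\sigma_{\rm st}$ be the norm of $\mathcal A$ on static objects. It is at least $1$, as the image $z_{0,0}$ shows. For bit-reversed orders it equals $1$, by (2).

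**Definition 2 (Ghost).** Let $f$ have rank $K$ and a background. An *$\varepsilon$-ghost* of $f$ is a nonzero $w\in T_f$ such that
$$\operatorname{rank}(f+\tau w)\le K\ \text{ for all }\tau\in\mathbb R,\qquad \|\mathcal Aw\|\le\varepsilon\,\sigma_{\rm st}\|w\|.$$

Static objects belong to $T_f$, so an $\varepsilon$-ghost implies $\kappa(f)\ge1/\varepsilon$. It also gives a whole line of admissible objects. At any noise level $\eta$, every reconstruction method therefore has worst-case error at least $\eta/(\varepsilon\sigma_{\rm st})$ on that line.

Let $\Pi_q$ be the orthogonal projector onto the span of the $z_{n,l}$ with $n-|l|<2q$. Its range consists of the polynomials in $\mathcal X$ annihilated by the $q$-th power of the Laplacian. Define
$$\nu_q=\min\{\|\Pi_qv\|:v\in\mathcal M,\ \|v\|=1\}.\tag{5}$$
A single moving component nearly orthogonal to these polynomials makes $\nu_q$ small.

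Our first main result is the following.

**Theorem 1 (Instability).** *Let $f$ have a background.*

*(i) Let $\mathcal U$ be the Fourier or DCT-II space, and let every angle lie within $\delta\ge0$ of the corresponding angle of a regular order. For every odd $p\ge1$, with $q=\lceil104\,mp^2\rceil$, the object has an $\varepsilon$-ghost with*
$$\varepsilon=16\sqrt p\,\big(2^{-p}+\nu_q+q\delta\big).\tag{6}$$

*(ii) Let $\mathcal U$ be the binned space, and let every angle lie within $\delta$ of its bit-reversed value. Then the object has an $\varepsilon$-ghost with $\varepsilon=\sqrt2\,(\nu_m+2m\delta)$.*

*(iii) If there is no temporal constraint ($d=P$), then for every view order the object has an $\varepsilon$-ghost with $\varepsilon=\sqrt{2\nu_1}$.*

The proof is in Supplementary Material A. The positive result requires that the object not be concentrated in a few views or a few instants.

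**Definition 3 (Coherence).** Let $\mu_s$ and $\mu_t$ be the smallest numbers such that
$$\|A_{\pi j/Q}v\|^2\le\mu_s\|v\|^2,\qquad \psi(t)^2\le\mu_tK\|\psi\|^2$$
for all $j$, all $t$, all $v\in\operatorname{span}\{\Lambda_k\}$ and all $\psi\in\operatorname{span}\{\psi_k\}$. The coherence is $\mu=\max(\mu_s,\mu_t)\ge1$.

These are upper bounds only. An individual view is allowed to miss some components of the object.

**Theorem 2 (Recovery).** *There is an absolute constant $C_0$ with the following property. Fix an object $f$ of rank $K$ and coherence $\mu$. Use a jittered order with $Q\ge N$ and $4L\log_2P\le m$, taking $L=1$ if $\mathcal U$ is the DCT-II space. Suppose that*
$$P\ge C_0\,\mu^2\,(d+KQ)\log^2(NP),\tag{7}$$
*and put $\Gamma=5\mu\sqrt{K\log_2P}$. With probability at least $1-1/P$, all of the following hold.*

*(i) $\kappa(f)\le\sqrt3$.*

*(ii) Every object $f'$, of any rank, satisfies*
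$$\|f'-f\|\le12\sqrt Q\,\big(\Gamma\|\mathcal A(f'-f)\|+\|f'\|_*-\|f\|_*\big).\tag{8}$$
*In particular, $f$ is the unique object of least nuclear norm with data $\mathcal Af$.*

*(iii) Let $\eta>0$, $\|g-\mathcal Af\|\le\eta$, $\xi=\eta/\Gamma$ and $\lambda\bar\rho(f)\le\eta^2$. Every $\hat f$ with $H(\hat f)\le H(f)$ satisfies*
$$\|\hat f-f\|\le30\sqrt Q\,\Gamma\eta .$$
*If also $\operatorname{rank}\hat f\le K$ and $\eta\le\sigma_K(f)/(180Q\Gamma)$, then $\|\hat f-f\|\le12\eta$.*

*The same statements hold without the condition $Q\ge N$, and for any linear views $A^{(0)},\dots,A^{(Q-1)}$ with values in $\mathbb R^N$, if each frame $v$ is replaced throughout by its sinogram $Sv=Q^{-1/2}(A^{(j)}v)_j$.*

The proof is in Supplementary Material B. Part (iii) covers global minimizers of (4), with or without the rank constraint. It does not assert that the ADMM iteration of [3] reaches one. The probability refers to a fixed object, and one draw of the angles is not claimed to serve all objects.

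The last sentence of the theorem shows how a static prior can save further projections. Suppose that a static reconstruction map $\mathcal D$, learned or otherwise, works from $Q$ views in the sense that
$$\|\mathcal D(y)-f_t\|\le C_D\|y-Sf_t\|+\epsilon_D\quad\text{for all } y \text{ and } t.$$
Recover the sinograms first, and then apply $\mathcal D$ to each. By the triangle inequality, the error is at most $30C_D\sqrt Q\,\Gamma\eta+\epsilon_D$. Thus the number of views that the static prior needs takes the place of $N$ in the count $d+KN$.

## VI. Consequences

The three corollaries below are proved in Supplementary Material C.

### A. Typical Objects

**Corollary 1.** *Let $N\ge128$ be a power of two, let $2\le K\le N$, and let $\mathcal U$ be the Fourier or DCT-II space. Fix any linearly independent $\psi_0\equiv1,\psi_1,\dots,\psi_{K-1}\in\mathcal U$. Draw $\Lambda_0,\dots,\Lambda_{K-1}$ as independent standard Gaussian elements of $\mathcal X$. With probability at least $1-3Ne^{-N/2}$, the object has the following properties, where $\Theta=dN/P$.*

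*(a) If $\Theta\ge2$, every regular order has*
$$\kappa(f)\ge c\,\sqrt\Theta\,/\log^{3/2}\Theta .$$

*(b) For orders within $\delta$ of a regular order, $\kappa(f)$ has a lower bound that tends to infinity as $\Theta\to\infty$ and $m\delta\to0$.*

*(c) If $P\ge C\mu_t^2(d+KN)\log^2P$, then Theorem 2 applies to each of its jittered orders with $Q=N$. In particular, $\kappa(f)\le\sqrt3$ with probability at least $1-1/P$ over the angles.*

For example, take $d=N$ with the DCT-II space, and keep $K$ and $\mu_t$ bounded. A bounded condition number then costs at least $cN^2$ projections in a regular order, and at most $CN\log^2N$ in a random order.

The scales in the corollary are essentially sharp.

1) *Regular orders.* Take the Fourier space, bit reversal with $Q=N$, and $P\ge dN$. Each view is then sampled at $P/N\ge d$ equally spaced times, so $\mathcal A$ is an isometry on all objects. The rank constraint therefore saves at most a constant factor.

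2) *Arbitrary orders.* The tangent vectors $\sum_kh_k\psi_k$ with $h_k\in\operatorname{span}\{z_{N-1,l}\}_l$ form a space of dimension $KN$. By (1), they affect only $P$ measured numbers. Hence $\kappa(f)<\infty$ requires $P\ge KN$, and since $P\ge d$, it requires $P\ge(d+KN)/2$.

3) *Size of the jitter.* For the Fourier space and $m\le N$, the largest admissible $L$ exceeds $m/(8\log_2P)$. Moving each bit-reversed angle by at most $8\pi(\log_2P)/m$ is then enough. By (b), moving it by $o(1/m)$ is not enough when $\Theta\to\infty$.

### B. Pulsation and Localized Motion

For structured motion the instability is much stronger. In this subsection $f$ has a background, and $\mathcal M$ is the orthogonal projection onto $\mathcal X$ of a space $\widetilde{\mathcal M}$ of $L^2$ functions supported in the unit disc.

**Corollary 2.** *Suppose that the functions in $\widetilde{\mathcal M}$ are circularly symmetric about a common point. Then $\nu_q=0$ for $q\le K-2$. Consequently:*

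*(a) For the Fourier or DCT-II space, every regular order has $\kappa(f)\ge c\exp(c\sqrt{K/m})$.*

*(b) For the binned space and a bit-reversed order with $m\le K-2$, a whole line of objects of rank at most $K$ has exactly the data of $f$.*

Thus four bit-reversed spokes per frame do not determine any circular pulsation of rank six or more within this model, however many frames are acquired.

**Corollary 3.** *Suppose that the functions in $\widetilde{\mathcal M}$ vanish outside radius $r_0<1$, and that projection onto $\mathcal X$ retains at least half of the norm of each. Then, with $c$ depending only on $r_0$:*

*(a) For the Fourier or DCT-II space, every regular order has $\kappa(f)\ge c\exp(cK^{1/4}/\sqrt m)$.*

*(b) If $d=P$, every order has $\kappa(f)\ge ce^{cK}$.*

Part (b) shows that, for such motion, a rank constraint alone is exponentially unstable in $K$.

### C. The Two Linear Subproblems

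Conditioning of the subproblems does not control $\kappa$. Take the Fourier space with $d\ge3$, bit reversal with $Q=N$ and $P\ge4N$, and
$$f_t=z_{0,0}+\sqrt2\cos(2\pi t/P)\,z_{N-2,0}.$$
With the temporal functions fixed, $\mathcal A$ is an isometry, because each view is sampled at four or more equally spaced times. With the spatial functions fixed, it is an isometry by (1). Both partial condition numbers equal $1$.

However, $\nu_q=0$ whenever $2q<N$. Taking the largest such $q$ allowed in (6) gives $\kappa(f)\ge c\exp(c\sqrt{dN/P})$.

## VII. Conclusions

For the objects of Corollary 1, low rank reduces the number of projections needed for good conditioning from $dN$ to nearly $d+KN$ under a randomized order. Under bit-reversed and golden-angle orders it does not. The obstruction couples the two factors, so it is invisible when either one is held fixed.

The separation is asymptotic and concerns $d\gg K$. It does not conflict with the CT experiments of [3], where $d\le K+6$. A spatial prior may also select the correct object on a ghost line, although the data cannot do so stably. We have not optimized constants or run numerical experiments.

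Removing the logarithms in (7), and proving the same guarantee for a factorized iteration, remain open.

## References

[1] Z.-P. Liang, "Spatiotemporal imaging with partially separable functions," *Proc. IEEE ISBI*, 2007.

[2] J. P. Haldar and Z.-P. Liang, "Spatiotemporal imaging with partially separable functions: A matrix recovery approach," *Proc. IEEE ISBI*, 2010.

[3] B. Iskender, M. L. Klasky, and Y. Bresler, "RED-PSM: Regularization by denoising of factorized low rank models for dynamic imaging," arXiv:2304.03483.

[4] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[5] S. Biswas, S. Poddar, S. Dasgupta, R. Mudumbai, and M. Jacob, "Two step recovery of jointly sparse and low-rank matrices: theoretical guarantees," arXiv:1412.2669.

[6] S. Nayer and N. Vaswani, "Fast low rank column-wise compressive sensing," arXiv:2102.10217.

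[7] S. Winkelmann, T. Schaeffter, T. Koehler, H. Eggers, and O. Doessel, "An optimal radial profile order based on the golden ratio for time-resolved MRI," *IEEE Trans. Med. Imaging*, 2007.

[8] M. Chiew, N. N. Graedel, and K. L. Miller, "Promoting incoherence of radial x-f point spread functions using randomly perturbed golden angles," *Proc. ISMRM*, abstract 4207, 2016.

[9] N. P. Willis and Y. Bresler, "Optimal scan for time-varying tomography," Parts I and II, *IEEE Trans. Image Process.*, 1995.

[10] B. Iskender, M. L. Klasky, and Y. Bresler, "Dynamic tomography reconstruction by projection-domain separable modeling," arXiv:2204.09935.

[11] H. Yun, A. Caponera, and V. M. Panaretos, "Low-dose tomography of random fields and the problem of continuous heterogeneity," arXiv:2507.10220.

[12] A. Ahmed and J. Romberg, "Compressive multiplexing of correlated signals," arXiv:1308.5146.

[13] A. Ahmed and J. Romberg, "Compressive sampling of ensembles of correlated signals," arXiv:1501.06654.

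[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[15] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2015.

[16] E. J. Candès and Y. Plan, "Matrix completion with noise," *Proc. IEEE*, 2010.

[17] S. Bhojanapalli and P. Jain, "Universal matrix completion," *Proc. ICML*, 2014.

[18] A. M. Cormack, "Representation of a function by its line integrals, with some radiological applications. II," *J. Appl. Phys.*, 1964.

[19] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

# Supplementary Material

## A. Proof of Theorem 1

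The proof has three steps:

1. Turning a slowly varying angular waveform into a ghost.
2. Constructing such a waveform for each regular order.
3. Treating the binned and unconstrained cases.

Every nonzero static object is a $1$-ghost, so there is nothing to prove when $\varepsilon\ge1$. If $2q\ge N$, then $\Pi_q=I$ and $\nu_q=1$. We may therefore assume $2q<N$ and $p\ge5$ in part (i), and $2m<N$ in part (ii).

### 1) From waveforms to ghosts

A *waveform of degree $q$* is a real function $a(\theta)=\sum_{|j|\le q}a_je^{2ij\theta}$. We write $\|a\|_2$ for its root-mean-square value over a period.

**Lemma 1.** *Let $a\neq0$ be a waveform of degree $q$, with $2q<N$.*

*(a) Suppose that $\alpha\in\mathcal U$ has standard deviation $s>0$ over $t$, and that $|a(\theta_t)-\alpha_t|\le e_0$ for all $t$. Then $f$ has an $\varepsilon$-ghost with $\varepsilon=(e_0+\|a\|_\infty\nu_q)/s$.*

*(b) The object $f$ has an $\varepsilon$-ghost with $\varepsilon=\big(P^{-1}\sum_ta(\theta_t)^2\big)^{1/2}/\|a\|_2$.*

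*Proof.* (a) Let $v$ attain the minimum in (5). The image $v-\Pi_qv$ has nonzero coefficients only for $|l|\le n-2q$. Multiplying the $n$-th entry of its projection by $a(\theta)$ therefore gives harmonics with $|l|\le n$ and $l\equiv n\pmod 2$. By (1), there is $h\in\mathcal X$ with
$$A_\theta h=a(\theta)\,A_\theta(v-\Pi_qv)\quad\text{for all }\theta .$$

Put $w_t=h-\alpha_tv$. Then $w\in T_f$ and $\|w\|\ge s$. Every frame of $f+\tau w$ lies in $\operatorname{span}\{\Lambda_0+\tau h\}+\mathcal M$, so the rank is at most $K$. Finally,
$$A_{\theta_t}w_t=\big(a(\theta_t)-\alpha_t\big)A_{\theta_t}v-a(\theta_t)A_{\theta_t}\Pi_qv,$$
which gives $\|\mathcal Aw\|\le\sigma_{\rm st}(e_0+\|a\|_\infty\nu_q)$.

(b) Use the static image $h$ whose projection has entry $a(\theta)$ in position $n=2q$ and zeros elsewhere. It has norm $\|a\|_2$, and $\sigma_{\rm st}\ge1$. ∎

By Bernstein's inequality, $\|a'\|_\infty\le2q\|a\|_\infty$. Moving the angles by at most $\delta$ thus changes each $a(\theta_t)$ by at most
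$$2q\delta\|a\|_\infty.\tag{9}$$
We construct waveforms for the unperturbed orders and add (9) to the error.

### 2) Waveforms for regular orders

We use Favard's theorem [19, Ch. 7]. If $F$ has period $T$ and a Lipschitz $(p-1)$-th derivative, then some trigonometric polynomial of period $T$ and degree less than $n$ approximates it uniformly to within
$$\frac\pi2\Big(\frac T{2\pi n}\Big)^p\|F^{(p)}\|_\infty.\tag{10}$$

Now let $F$ have this smoothness on $[0,P]$, and suppose that
$$F(0)=F(P),\qquad F^{(j)}(0)=F^{(j)}(P)=0\quad(1\le j<p).\tag{11}$$
Both its $P$-periodic extension and its even $2P$-periodic extension have the same smoothness. Apply (10) to the first for the Fourier space. For the DCT-II space, apply it to the second and take the even part of the approximant. In either case, some $\alpha\in\mathcal U$ satisfies
$$\max_t\big|F(t+\tfrac12)-\alpha_t\big|\le\frac\pi2\Big(\frac m\pi\Big)^p\|F^{(p)}\|_\infty.\tag{12}$$

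We write $\gamma_p=4^{-p}\binom{2p}{p}\ge1/(2\sqrt p)$ for the mean of $\sin^{2p}$.

**Bit-reversed order.** Let $L$ be the power of two in $[4pm,8pm)$. Then $pL\le q$, and $2q<Q$ gives $Q/L>2p$. Write $t=Lb+r$ with $0\le r<L$. By the definition of bit reversal,
$$\theta_t=\pi\,\mathrm{rev}(r)+\pi x_b/L,\qquad x_b=\mathrm{rev}(b\bmod Q/L).\tag{13}$$
So the position within a time block selects the sector, and the block selects the position within the sector.

Define a $\pi$-periodic function $a_0$ and a function $F$ on $[0,P]$ by
$$a_0(\theta)=\sin^p\!\big(2\pi(r+\tfrac12)/L\big)\,|\sin L\theta|^p\quad\text{for }\theta\in\pi\,\mathrm{rev}(r)+[0,\pi/L],$$
$$F(y)=\sin^p(2\pi y/L)\,\sin^p(\pi x_b)\quad\text{for }y\in[Lb,L(b+1)].$$
By (13), $a_0(\theta_t)=F(t+\frac12)$.

Each piece of either function vanishes to order $p$ at its endpoints. Both functions therefore have a Lipschitz $(p-1)$-th derivative, and $F$ satisfies (11). Bernstein's inequality on each piece gives
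$$\|a_0^{(p)}\|_\infty\le(pL)^p,\qquad\|F^{(p)}\|_\infty\le(2\pi p/L)^p .$$
By (10), there is a waveform $a$ of degree $q$ within $2\cdot2^{-p}$ of $a_0$. By (12), there is $\alpha\in\mathcal U$ within $2\cdot2^{-p}$ of the samples $F(t+\frac12)$. Hence $e_0\le4\cdot2^{-p}$ and $\|a\|_\infty\le2$.

The samples of $F$ have mean zero, because $p$ is odd. Their mean square is $\gamma_p^2$. Indeed, averages over $r$ and over $b$ are equally spaced quadratures, which are exact here since $L>2p$ and $Q/L>p$. For $p\ge5$ it follows that
$$s\ge\gamma_p-2\cdot2^{-p}\ge1/(4\sqrt p).$$
Lemma 1(a) and (9) now give (6).

**Constant increment.** Put $R=\lceil51mp\rceil\le52mp$. By Dirichlet's approximation theorem, there is an integer $1\le j\le R$ with
$$2j\theta_t\equiv x_0+\omega t\pmod{2\pi},\qquad|\omega|\le2\pi/R .$$

*Case 1: $|\omega|P\le\pi$.* All the points $2j\theta_t$ lie within $\pi/2$ of some $x_*$, modulo $2\pi$. Take $a(\theta)=\sin^{2p}(j\theta-x_*/2)$. It has degree $pj\le q$, and
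$$|a(\theta_t)|\le2^{-p},\qquad\|a\|_\infty=1,\qquad\|a\|_2^2=\gamma_{2p}.$$
Lemma 1(b) and (9) give (6).

*Case 2: $|\omega|P>\pi$.* Double $j$, $x_0$ and $\omega$. We then have
$$pj\le q,\qquad|\omega|P>2\pi,\qquad p|\omega|\le1/(4m).$$
Let $\varphi$ be a real $2\pi$-periodic trigonometric polynomial of degree at most $p$ and mean zero, and put $F(y)=\varphi(x_0+\omega(y-\frac12))$. There are $2p$ free coefficients, and (11) imposes $2p-1$ linear conditions. We can therefore satisfy (11) with $\|\varphi\|_2=1$.

Set $a(\theta)=\varphi(2j\theta)$. Then $a(\theta_t)=F(t+\frac12)$ and $\|a\|_\infty\le\sqrt{2p}$. Also $\|F^{(p)}\|_\infty\le\sqrt{2p}\,(4m)^{-p}$, so (12) gives $e_0\le2^{-p}$.

It remains to bound $s$. The interval $[0,P]$ contains a full period of $F$. The mean over it of a nonnegative function with that period is thus between half and twice the mean over one period. Consequently, on $[0,P]$:

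- $F$ minus any constant has root-mean-square value at least $1/\sqrt2$;
- $F'$ has root-mean-square value at most $\sqrt2\,p|\omega|\le\sqrt2/4$.

For $y\in[t,t+1]$ we have $|F(y)-F(t+\frac12)|^2\le\int_t^{t+1}|F'|^2$. The samples of $F$ therefore have standard deviation at least $\sqrt2/4$, and $s\ge\sqrt2/4-2^{-p}\ge1/4$. Lemma 1(a) and (9) give (6). This proves part (i).

### 3) Binned and unconstrained cases

For part (ii), $m$ divides $P$ and is a power of two. Use (13) with $L=m$, and take $a(\theta)=\sqrt2\cos2m\theta$. Then $a(\theta_t)=\sqrt2\cos2\pi x_b$ is constant on bins. Its standard deviation is $1$, because $Q/m\ge4$. Lemma 1(a) and (9) give the claim.

For part (iii), take $a(\theta)=\sqrt2\cos2\theta$ and $\alpha_t=a(\theta_t)$, with mean $\bar\alpha$ and standard deviation $s$. Lemma 1(b), applied to $a-\bar\alpha$, gives an $s$-ghost. If $s>0$, Lemma 1(a) gives a $(\sqrt2\nu_1/s)$-ghost. The smaller of these two numbers is at most $\sqrt{2\nu_1}$. ∎

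## B. Proof of Theorem 2

We prove the statement for sinograms. For $Q\ge N$ parallel-beam views, $S$ is an isometry by (2). It then preserves ranks, singular values and coherence, and maps $T_f$ into the tangent space of the sinogram sequence. The statement for images follows.

Let $B_j:\mathbb R^{QN}\to\mathbb R^N$ extract the $j$-th block and multiply it by $\sqrt Q$. Then $B_jS=A^{(j)}$, and
$$Q^{-1}\sum_jB_j^TB_j=I,\qquad B_iB_j^T=Q\,\delta_{ij}I .$$
Objects are now matrices $W\in\mathbb R^{QN\times d}$. Their data satisfy
$$\|\mathcal AW\|^2=P^{-1}\sum_t\|B_{j_t}Wu_t\|^2\le Q\|W\|_F^2 .$$
In this section, an unmarked matrix norm is the operator norm.

Let $X=\Phi\Sigma V^T$ be the compact singular value decomposition of the true object. Definition 3 gives
$$\|B_j\Phi\|\le\sqrt\mu,\qquad\|V^Tu_t\|\le\sqrt{\mu K}.$$
The orthogonal projector onto the tangent space $T$ is
$$\mathcal P_TW=\Phi\Phi^TW(I-VV^T)+WVV^T.\tag{14}$$

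Put $\ell=\log(NP)$. We use the following consequence of the matrix Bernstein inequality [20, Thm. 1.6]. Let $Y_t$ be independent random matrices with at most $NP^2$ rows and at most $NP^2$ columns. Suppose that $\|Y_t\|\le R$, and that $\sum\mathbb EY_tY_t^T$ and $\sum\mathbb EY_t^TY_t$ have norm at most $v$. Then, with probability at least $1-P^{-6}$,
$$\Big\|\sum_t(Y_t-\mathbb EY_t)\Big\|\le C\big(\sqrt{v\ell}+R\ell\big).\tag{15}$$

The proof has four steps:

1. Splitting time into batches that are each unbiased.
2. Showing that $\mathcal A$ is nearly isometric on $T$.
3. Constructing a dual certificate.
4. Deriving the error bounds.

### 1) Batches

Let $J$ be the power of two in $[\log_2P,2\log_2P)$, and put $M=P/J$. By assumption, $2LJ\le m$.

**Lemma 2.** *The times can be partitioned into $J$ batches of size $M$ such that, for every batch $\mathcal I$ and all linear maps $\mathcal L_0,\dots,\mathcal L_{Q-1}$ on $d\times d$ matrices,*
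$$\frac1M\sum_{t\in\mathcal I}\mathbb E\,\mathcal L_{j_t}(u_tu_t^T)=\frac1Q\sum_j\mathcal L_j(I).\tag{16}$$

*Proof.* For the Fourier and binned spaces, group the times by $\lfloor t/L\rfloor\bmod J$. Each batch consists of $L$ residue classes modulo $LJ$, one for each sector. It suffices to show that $u_tu_t^T$ averages to $I$ on each class.

In the Fourier case, a class has $P/(LJ)\ge2d$ equally spaced points, and the entries of $u_tu_t^T$ have degree less than $d$. In the binned case, $LJ$ divides $m$, so a class meets all bins equally often.

For the DCT-II space, $L=1$. Let batch $i$ consist of the times congruent to $i$ or $-1-i$ modulo $2J$, for $0\le i<J$. The basis is invariant under $t\mapsto2P-1-t$. Reflecting the second class turns the batch into $P/J\ge2d$ equally spaced points of the period $2P$. The entries of $u_tu_t^T$ have degree at most $2d-2$, so the average is again $I$. ∎

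### 2) Near isometry on the tangent space

The two terms in (14) are orthogonal. For $W\in T$, the Cauchy–Schwarz inequality therefore gives
$$\|B_jWu_t\|^2\le\mu(2d+KQ)\|W\|_F^2 .$$
Thus the quadratic form $\|\mathcal AW\|^2$ on $T$ is a sum of independent positive semidefinite forms, each of norm at most $R=\mu(2d+KQ)/P$. By (16), their expectations sum to the identity, so we may take $v=R$ in (15). For large $C_0$, with probability at least $1-P^{-6}$,
$$\tfrac12\|W\|_F^2\le\|\mathcal AW\|^2\le\tfrac32\|W\|_F^2\qquad(W\in T).\tag{17}$$
This proves part (i).

### 3) Dual certificate

For a matrix $Z$, define
$$|Z|_1=\max_j\|B_jZ\|,\qquad|Z|_\infty=\max_{j,t}\|B_jZu_t\|,\qquad|Z|=\sqrt d\,|Z|_1+\sqrt Q\,|Z|_\infty .$$
Averaging $\|B_jZu_t\|^2$ over $j$ and $t$ shows that $\|Z\|_F\le|Z|_\infty$.

Put
$$\chi=\sqrt{\ell/M},\qquad\zeta=\chi\mu\sqrt{d+KQ}.$$
By (7), $\zeta^2\le3/C_0$, so $\zeta$ can be made as small as required. For a batch $\mathcal I$ and a fixed $Z$, let
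$$\Delta=\frac1M\sum_{t\in\mathcal I}B_{j_t}^TB_{j_t}Zu_tu_t^T-Z .$$
By (16), $\mathbb E\Delta=0$.

**Lemma 3.** *Fix a matrix $G$ with at most $QN$ rows and a matrix $D$ with at most $d$ columns. Put*
$$\beta=\max_j\|GB_j^T\|,\qquad\bar\beta^2=Q^{-1}\sum_j\|GB_j^T\|^2,\qquad\gamma=\max_t\|D^Tu_t\|.$$
*With probability at least $1-P^{-6}$,*
$$\|G\Delta D\|\le C\big(\chi\bar\beta\|D\|\,|Z|_\infty+\chi\gamma\|G\|\,|Z|_1+\chi^2\beta\gamma\,|Z|_\infty\big).$$
*If $D$ is a single column, the middle term can be omitted.*

*Proof.* Let $Y_t=M^{-1}GB_{j_t}^TB_{j_t}Zu_tu_t^TD$. Then $\|Y_t\|\le\beta\gamma|Z|_\infty/M$. Using (16) twice,
$$\sum_t\mathbb EY_t^TY_t\preceq\frac{|Z|_\infty^2}{M^2}\sum_t\mathbb E\|GB_{j_t}^T\|^2\,D^Tu_tu_t^TD=\frac{\bar\beta^2|Z|_\infty^2}{M}D^TD,$$
$$\sum_t\mathbb EY_tY_t^T\preceq\frac{\gamma^2}{MQ}\sum_jGB_j^T(B_jZZ^TB_j^T)B_jG^T\preceq\frac{\gamma^2|Z|_1^2}{M}GG^T.$$
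Now apply (15). If $D$ is a column, the norm of $\sum\mathbb EY_tY_t^T$ is at most its trace, which equals $\sum\mathbb EY_t^TY_t$. ∎

**Lemma 4.** *With probability at least $1-4P^{-4}$,*
$$\|\Delta\|\le C\chi|Z|,\qquad|\mathcal P_T\Delta|_\infty\le\tfrac12|Z|_\infty,\qquad|\mathcal P_T\Delta|\le\tfrac12|Z| .$$

*Proof.* Apply Lemma 3 to the following pairs, for all views $j$ and times $s$. There are at most $4P^2$ pairs. The table lists upper bounds for the parameters.

| $G$ | $D$ | $\lVert G\rVert$ | $\beta$ | $\bar\beta$ | $\lVert D\rVert$ | $\gamma$ |
|---|---|---|---|---|---|---|
| $I$ | $I$ | $1$ | $\sqrt Q$ | $\sqrt Q$ | $1$ | $\sqrt{2d}$ |
| $B_j$ | $V$ | $\sqrt Q$ | $Q$ | $\sqrt Q$ | $1$ | $\sqrt{\mu K}$ |
| $\Phi^T$ | $(I-VV^T)u_s$ | $1$ | $\sqrt\mu$ | $\sqrt\mu$ | $\sqrt{2d}$ | $2d$ |
| $B_j$ | $VV^Tu_s$ | $\sqrt Q$ | $Q$ | $\sqrt Q$ | $\sqrt{\mu K}$ | $\mu K$ |

Both $\chi\mu\sqrt d$ and $\chi\mu\sqrt{KQ}$ are at most $\zeta\le1$. The four rows give, respectively,
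$$\|\Delta\|\le C\chi|Z|,\qquad\sqrt d\,\|B_j\Delta V\|\le C\zeta|Z|,$$
$$\sqrt\mu\,\|\Phi^T\Delta(I-VV^T)u_s\|\le C\zeta|Z|_\infty,\qquad\|B_j\Delta VV^Tu_s\|\le C\zeta|Z|_\infty .$$
By (14), the last two bounds give $|\mathcal P_T\Delta|_\infty\le C\zeta|Z|_\infty$. The first two give
$$\sqrt d\,|\mathcal P_T\Delta|_1\le\sqrt{\mu d}\,\|\Delta\|+\sqrt d\max_j\|B_j\Delta V\|\le C\zeta|Z| .$$
Taking $C_0$ large completes the proof. ∎

Start with $Z_0=\Phi V^T$. It satisfies $|Z_0|_\infty\le\mu\sqrt K$ and $\chi|Z_0|\le2\zeta$. For $i=1,\dots,J$, let $\Delta_i$ be the deviation formed from $Z_{i-1}$ and the $i$-th batch, and set
$$Z_i=-\mathcal P_T\Delta_i,\qquad Y=\sum_{i=1}^J(Z_{i-1}+\Delta_i).$$
The $i$-th batch is independent of $Z_{i-1}$, so Lemma 4 applies conditionally at every step. All these events and (17) hold together with probability at least $1-1/P$.

On this event, $|Z_i|$ and $|Z_i|_\infty$ are at least halved at each step. The sum for $\mathcal P_TY$ telescopes, giving $\mathcal P_TY=Z_0-Z_J$. For large $C_0$,
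$$\|Z_J\|_F\le\frac{\mu\sqrt K}{P}\le\frac1{4\sqrt{2Q}},\qquad\|Y-\mathcal P_TY\|\le\sum_i\|\Delta_i\|\le C\zeta\le\frac12.\tag{18}$$
Moreover, $\langle Y,W\rangle=M^{-1}\sum_i\sum_{t\in\mathcal I_i}\langle B_{j_t}Z_{i-1}u_t,B_{j_t}Wu_t\rangle$ for every $W$. The Cauchy–Schwarz inequality gives
$$|\langle Y,W\rangle|\le\Big(J\sum_i|Z_{i-1}|_\infty^2\Big)^{1/2}\|\mathcal AW\|\le2\mu\sqrt{KJ}\,\|\mathcal AW\|.\tag{19}$$

### 4) Error bounds

For any $W$, write
$$W_\perp=W-\mathcal P_TW,\qquad r=\|\mathcal AW\|,\qquad e=\|X+W\|_*-\|X\|_* .$$
By (17),
$$\|\mathcal P_TW\|_F\le\sqrt2\big(r+\sqrt Q\|W_\perp\|_F\big),\qquad\|W\|_F\le\sqrt2\,r+3\sqrt Q\|W_\perp\|_F.\tag{20}$$

The subgradient inequality for the nuclear norm states that $e\ge\langle Z_0,W\rangle+\|W_\perp\|_*$. Substitute $Z_0=Y-(Y-\mathcal P_TY)+Z_J$, and use (18)–(20):
$$e\ge-2\mu\sqrt{KJ}\,r+\tfrac12\|W_\perp\|_*-\tfrac14\big(r+\|W_\perp\|_*\big).$$
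Hence $\|W_\perp\|_*\le4e+9\mu\sqrt{KJ}\,r$. Inserting this into (20) gives
$$\|W\|_F\le12\sqrt Q\,(e+\Gamma r),$$
which is part (ii).

For part (iii), let $W$ correspond to $\hat f-f$, and put $y=\|\mathcal A\hat f-g\|$. The inequality $H(\hat f)\le H(f)$ gives $y^2+2\xi e\le2\eta^2$. Also $r\le y+\eta$. Therefore
$$0\le2\xi(e+\Gamma r)\le5\eta^2-(y-\eta)^2 .$$
It follows that $e+\Gamma r\le\frac52\Gamma\eta$, which gives the first bound. It also follows that $r\le(2+\sqrt5)\eta$.

Finally, suppose that $\operatorname{rank}(X+W)\le K$ and $\eta\le\sigma_K/(180Q\Gamma)$. The first bound gives $\|W\|_F\le\sigma_K/(6\sqrt Q)$. Write $W$ in blocks with respect to the singular subspaces of $X$. The rank condition forces
$$W_{22}=W_{21}(\Sigma+W_{11})^{-1}W_{12},$$
so $\|W_\perp\|_F\le\|W\|_F^2/\sigma_K\le\|W\|_F/(6\sqrt Q)$. By (20), $\|W\|_F\le2\sqrt2\,r\le12\eta$. ∎

## C. Proofs of the Corollaries

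### 1) Corollary 1

Consider a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$. Its largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+x$ with probability at most $e^{-x^2/2}$. The same bound applies to its smallest singular value falling below $\sqrt{n_1}-\sqrt{n_2}-x$. It also applies to the norm of a standard Gaussian vector in $\mathbb R^{n_1}$ exceeding $\sqrt{n_1}+x$ [21].

Take $x=\sqrt N$. We have $\dim\mathcal X=N(N+1)/2$, $\|A_\theta\|\le\sqrt N$ and $\operatorname{rank}\Pi_q\le2qN$. Let $\Lambda=[\Lambda_0\cdots\Lambda_{K-1}]$. With probability at least $1-3Ne^{-N/2}$, for all $j<N$ and $1\le q\le N$,
$$\sigma_{\min}(\Lambda)\ge N/2,\qquad\|A_{\pi j/N}\Lambda\|\le3N,\qquad\|\Pi_q\Lambda_1\|\le3\sqrt{qN}.$$
On this event $\mu_s\le36$, which proves (c).

On the same event, $\nu_q\le6\sqrt{q/N}$ for every $q$. Since $m/N=1/\Theta$, (6) gives, for every odd $p$,
$$\frac1{\kappa(f)}\le C\big(\sqrt p\,2^{-p}+p^{3/2}\Theta^{-1/2}+p^{5/2}m\delta\big).$$
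For (a), take $\delta=0$ and the least odd $p\ge\log_2\Theta$. For (b), first take the limit with $p$ fixed, and then let $p\to\infty$. ∎

### 2) Corollary 2

The range of $\Pi_q$ is translation invariant, because the Laplacian commutes with translations. In polar coordinates about any point, its elements are therefore combinations of $r^{|l|+2j}e^{il\phi}$ with $j<q$. A function that is circularly symmetric about that point is orthogonal to all of these except the $q$ terms with $l=0$.

Hence $\Pi_q$ has rank at most $q$ on $\mathcal M$. Since $\dim\mathcal M=K-1$, we get $\nu_q=0$ for $q\le K-2$.

Part (b) now follows from Theorem 1(ii). For part (a), use (6) with the largest odd $p$ satisfying $105mp^2\le K-2$. If there is no such $p$, then $K/m$ is bounded and the claim follows from $\kappa\ge1$. ∎

### 3) Corollary 3

Put $b=8/(1-r_0)$ and $l_0=\lfloor(K-1)/(2q)\rfloor$. We first show that
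$$\nu_q\le2\,b^{\,q}\,r_0^{\,l_0/2}.\tag{21}$$
This is trivial if $l_0=0$, so assume $l_0\ge1$.

Let $\varphi$ be a polynomial of degree less than $q$, and expand it in Legendre polynomials on $[r_0,1]$. The standard Legendre polynomial of degree $j$ is bounded at a real point $y$ by $(2\max(1,|y|))^j$. The Cauchy–Schwarz inequality then gives
$$\max_{[0,1]}|\varphi|^2\le\sum_{j<q}\frac{2j+1}{1-r_0}\Big(\frac b2\Big)^{2j}\int_{r_0}^1|\varphi|^2\le b^{2q}\int_{r_0}^1|\varphi|^2 .$$
Consequently,
$$\int_0^{r_0^2}x^{|l|}|\varphi(x)|^2dx\le r_0^{|l|}\,b^{2q}\int_0^1x^{|l|}|\varphi(x)|^2dx.\tag{22}$$

The part of the range of $\Pi_q$ with $|l|<l_0$ has dimension at most $(2l_0-1)q<K-1$. Choose a unit vector $v\in\mathcal M$ orthogonal to it. By assumption, $v$ is the projection of some $\tilde v\in\widetilde{\mathcal M}$ with $\|\tilde v\|\le2$.

The function $\Pi_qv$ contains only harmonics with $|l|\ge l_0$. Apply (22) to each of them, with $x=r^2$:
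$$\|\Pi_qv\|^2=\langle\tilde v,\Pi_qv\rangle\le2\|\Pi_qv\|_{L^2(r\le r_0)}\le2\,b^{\,q}r_0^{\,l_0/2}\|\Pi_qv\|.$$
This proves (21).

By (21), there is $c_1=c_1(r_0)>0$ such that $\nu_q\le2^{-q}$ whenever $1\le q\le c_1\sqrt K$. For part (a), use (6) with the largest odd $p$ satisfying $105mp^2\le c_1\sqrt K$. This gives $\kappa(f)\ge2^p/(32\sqrt p)$. If there is no such $p$, the claim follows from $\kappa\ge1$.

For part (b), use (21) with $q=1$ in Theorem 1(iii). ∎
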